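\documentclass[numbook,envcountsame,final]{svjour3}

\usepackage[english]{babel}
\usepackage{amssymb,amsmath}

\spnewtheorem{algorithm}[theorem]{Algorithm}{\bf}{\rm}
\smartqed

\def\rit{\mathbb{R}}
\def\prf{\noindent{\it Proof.\enspace}}
\def\endprf{\qed\medskip}
\def\fm{\check{f}}
\def\B{\mathcal B}
\def\X{\mathrm X}
\def\ii{\mathrm i}

\begin{document}

\title{Error accumulation in the fast proximal bundle algorithm begins in dimension four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The fast proximal bundle algorithm combines Nesterov's extrapolation with
proximal points computed by cutting planes up to a tolerance. For a constant
tolerance $\varepsilon$, its complexity estimate contains an error term of
order $k\varepsilon$. We ask whether this accumulation really occurs when the
algorithm keeps its cuts, and find that the answer depends on the dimension.
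In dimension at most three, the function values converge to the exact minimum
for every constant tolerance and every convex function with a nonempty bounded
set of minimizers, from any initial position and momentum. In dimension four,
we construct a Lipschitz convex function with a sharp minimum on which they
grow like $k\varepsilon$ from an open set of warm starts. In dimension five
and above, the same growth occurs from the standard start without momentum.
\end{abstract}

\section{Introduction}
Let $f$ be a finite convex function on $\rit^n$, accessed through an oracle
which returns its value and one subgradient at any point. Our subject is the
problem
\begin{equation}\label{pb}
f^*=\min_{x\in\rit^n} f(x),
\end{equation}
whose solution set $\X^*$ is supposed nonempty and bounded. Following Nesterov
\cite{Nes83} and G\"uler \cite{Gul92}, Ouorou \cite{Ouo20a} proposed to solve
\eqref{pb} by the scheme
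\begin{equation}\label{scheme}
\begin{aligned}
y^{k+1}&=\arg\min_{z}\Big\{\fm_k(z)+\frac{\mu}{2}\|z-x^k\|^2\Big\},\\
x^{k+1}&=y^{k+1}+\alpha_k(y^{k+1}-y^k),
\end{aligned}
\end{equation}
where $\mu>0$, $x^0=y^0$ and
$$
\alpha_k=\frac{\lambda_k-1}{\lambda_{k+1}},\qquad \lambda_0=1,\qquad
\lambda_{k+1}=\frac{1+\sqrt{1+4\lambda_k^2}}{2}.
$$
Here $\fm_k\le f$ is a cutting plane model, refined until the error
$e_k=f(y^{k+1})-\fm_k(y^{k+1})$ is at most a tolerance $\varepsilon_k$. This is
the \emph{fast proximal bundle algorithm} FPBA1. It is proved in \cite{Ouo20a}
that, for $x^*\in\X^*$,
\begin{equation}\label{known}
f(y^k)-f^*\le\frac{2\mu\|x^0-x^*\|^2}{(k+1)^2}
+\frac{1}{\lambda_{k-1}^2}\sum_{i=0}^{k-1}\lambda_i^2\varepsilon_i .
\end{equation}
This gives convergence if $\varepsilon_k=o(1/k)$. For a constant tolerance
$\varepsilon$, the last term is asymptotic to $k\varepsilon/3$.

The proof of \eqref{known} treats the errors as arbitrary numbers below the
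tolerances. However, as noted in \cite{Ouo20a}, the cuts computed for one
proximal point can be kept for the next ones. The errors are then far from
arbitrary, since the model is corrected for good at each point where it has
been found wrong. This leads to the question studied here: \emph{if the cuts
are kept, does a constant tolerance do any harm?} We obtain the following
answers.
\begin{itemize}
\item[$\cdot$] If $n\le3$, then $f(y^k)\to f^*$ for every bounded sequence of
tolerances. In any dimension, the same holds for tolerances below a positive
threshold determined by $\mu$ and the slope of $f$ at infinity
(Theorem~\ref{th-conv}). Both statements allow \emph{warm starts}, in which the
algorithm is resumed at some index from two given points.
\item[$\cdot$] If $n=4$, then for every $\mu$ and $\varepsilon$ there is a
function for which $f(y^k)-f^*\sim k\varepsilon/750$ from an open set of warm
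starts (Theorem~\ref{th-four}).
\item[$\cdot$] If $n\ge5$, this happens from an open set of standard starts
$x^0=y^0$ (Theorem~\ref{th-five}). Thus one function attains the order of the
error term in \eqref{known} for all large $k$.
\end{itemize}
We do not settle the case of a standard start in dimension four.

The threshold has a short explanation. To reach a distance $\rho$ from $\X^*$,
the iterates must gain an energy of order at least $\rho$, and one step
supplies at most $\varepsilon$. A step far from $\X^*$ supplies energy only if
the model has just been improved near a kink of $f$. We show that at distances
of order $\rho$ there is room for only $o(\rho^{(n-1)/2})$ such improvements.

Inexact accelerated proximal methods have been studied at length. The
convergence theorems we know of require absolute errors which decay fast enough
\cite{Gul92,SRB11,VSBV13,AuDo15} or errors which are small relative to the step
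\cite{MoSv13}; see also \cite{BTB20} and the recent results of Salzo
\cite{Sal25}. Devolder, Glineur and Nesterov \cite{DGN14} showed that fast
methods cannot avoid accumulation in the worst case over inexact oracles, and
lower bounds for adversarial gradient errors are given in \cite{LiDa24}. In our
setting the oracle is exact and the algorithm produces its own errors. Among
later accelerated bundle methods, \cite{Ouo20b} drops the null steps at the
price of uncontrolled errors, and \cite{FeSu25,LMZ25,ZYYW26} deal with smooth
objectives. Lin and Zhang \cite{LiZh26} treat nonsmooth functions with
quadratic growth by a different, restarted scheme, and explain the benefit of
keeping cuts for piecewise smooth functions. We are not aware of an earlier
result on exact convergence of \eqref{scheme} with a constant tolerance for
general convex functions, or on a role of the dimension in its stability.

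Several of our tools are borrowed. The energy is a variant of the usual one for
inertial methods, see e.g. \cite{ChDo15}. The decay of errors on bounded sets
is Kelley's argument \cite{Kel60}. The counting lemma refines the packing
argument of Dudley \cite{Dud74} and Bronshtein and Ivanov \cite{BrIv75},
written with Minty's parametrization \cite{Min62}. The idea of prescribing a
trajectory and then fitting a convex function to it is used for cycles of
momentum methods in \cite{GDT23,GTD23}, and a cycle of period three for the
heavy ball method appears in \cite{LRP16}. With a full bundle, periodic orbits
cannot defeat \eqref{scheme}. Our trajectory therefore has to avoid its own
past forever.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar
product and norm. The \emph{cut at $z$} is the affine function
$f(z)+\langle g,\cdot-z\rangle$, where $g$ is the subgradient returned at $z$.
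The gradient of an affine function is called its slope.

Section~\ref{sec-alg} states the algorithm. Convergence is established in
Section~\ref{sec-conv}, the divergent examples are built in
Section~\ref{sec-err}, and Section~\ref{sec-con} lists what remains open.

\section{The algorithm with a full bundle}\label{sec-alg}
A bundle $\B$ is a finite set of cuts, and $\fm_\B$ denotes their maximum. The
following is FPBA1 when no cut is ever deleted.
\begin{algorithm}\label{alg}
{\tt FPBA1 with a full bundle}
\begin{enumerate}
\item[0.] Take $x^0=y^0$ and tolerances $\varepsilon_k>0$. Let $\B=\emptyset$
and $k=0$.
\item[1.] Add the cut at $x^k$ to $\B$.
\item[2.] Find the minimizer $z$ of $\fm_\B+\frac{\mu}{2}\|\cdot-x^k\|^2$ and
let $e=f(z)-\fm_\B(z)$. Then add the cut at $z$ to $\B$.
\item[3.] If $e>\varepsilon_k$, return to Step 2 (\emph{null step}).
\item[4.] Let $y^{k+1}=z$, $e_k=e$ and $x^{k+1}=y^{k+1}+\alpha_k(y^{k+1}-y^k)$.
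Replace $k$ by $k+1$ and return to Step 1.
\end{enumerate}
\end{algorithm}
Each series of null steps is finite \cite{Fuk84,HUL93}. We omit the test which
stops the algorithm at a zero subgradient; it is never met in our examples. In
a \emph{warm start}, we enter Step~1 at an index $K\ge1$ with an empty bundle,
arbitrary points $y^{K-1},y^K$, and $x^K=y^K+\alpha_{K-1}(y^K-y^{K-1})$.

Let $\fm_k$ be the model from which $y^{k+1}$ was computed, and set
$$
g^k=\mu(x^k-y^{k+1}),\qquad
\bar\ell_k(x)=\fm_k(y^{k+1})+\langle g^k,x-y^{k+1}\rangle .
$$
The optimality condition in Step~2 is $g^k\in\partial\fm_k(y^{k+1})$. Hence
\begin{equation}\label{order}
\bar\ell_k\le\fm_k\le\fm_{k+1}\le f .
\end{equation}
Since $\lambda_k-\lambda_{k-1}\to1/2$ and
$1-\alpha_{k-1}=(\lambda_k-\lambda_{k-1}+1)/\lambda_k$, we have
\begin{equation}\label{alpha}
\alpha_0=0,\qquad 0<\alpha_k<1\quad(k\ge1),\qquad k(1-\alpha_{k-1})\to3 .
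\end{equation}

All proofs are written for $\mu=1$. Dividing $f$ and the tolerances by $\mu$
reduces any run to this case. Conversely, for $\theta>0$, a run on $f$ with
parameter $1$ gives a run on
\begin{equation}\label{scale}
x\mapsto\mu\theta^2f(x/\theta)
\end{equation}
with parameter $\mu$, in which points are multiplied by $\theta$, and values,
errors and tolerances by $\mu\theta^2$.

\section{Convergence analysis}\label{sec-conv}
We normalize so that $0\in\X^*$ and $f^*=0$. The start may be standard or warm,
and $k$ is larger than the starting index. As $f$ is convex and $\X^*$ is
bounded, the \emph{slope at infinity}
$$
m_f=\liminf_{\|x\|\to\infty}\frac{f(x)}{\|x\|}
$$
lies in $(0,+\infty]$. From $\bar\ell_{k-1}(0)\le f(0)=0$ we get
\begin{equation}\label{gap}
f(y^k)-e_{k-1}=\fm_{k-1}(y^k)\le\langle g^{k-1},y^k\rangle .
\end{equation}

\subsection{Energy and bounded runs}
Define
$$
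v^k=y^k-y^{k-1},\qquad E_k=\fm_{k-1}(y^k)+\tfrac12\|v^k\|^2,\qquad
d_k=\bar\ell_k(y^k)-\fm_{k-1}(y^k).
$$
\begin{lemma}\label{lem-energy}
We have $d_k\le e_{k-1}$ and $E_{k+1}\le E_k+d_k-\frac12\|g^k\|^2$.
\end{lemma}
\prf The first inequality follows from $\bar\ell_k\le f$. Since
$v^{k+1}+g^k=\alpha_{k-1}v^k$,
$$
\tfrac12\|v^{k+1}\|^2+\langle g^k,v^{k+1}\rangle+\tfrac12\|g^k\|^2
\le\tfrac12\|v^k\|^2 .
$$
Now substitute $\langle g^k,v^{k+1}\rangle=\fm_k(y^{k+1})-\bar\ell_k(y^k)$.
\endprf

\begin{lemma}\label{lem-bounded}
In any dimension and for any tolerances, if $\{y^k\}$ is bounded then
$f(y^k)\to f^*$.
\end{lemma}
\prf Let $M$ be a Lipschitz constant of $f$ on an open ball containing the
sequence. The model $\fm_k$ contains the cuts at all the points $y^j$, $j\le k$,
produced in Step~4, so $e_k\le2M\min_j\|y^{k+1}-y^j\|$. This minimum tends to
zero, because a bounded set contains no infinite uniformly separated sequence.
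Hence $e_k\to0$ and $\{E_k\}$ is bounded.

Let $k\to\infty$ along a subsequence on which $E_k$ tends to
$\bar E=\limsup E_k$. For a fixed integer $T\ge1$, Lemma~\ref{lem-energy} gives
$$
\tfrac12\sum_{i=1}^T\|g^{k-i}\|^2\le E_{k-T}-E_k+o(1)\le o(1).
$$
Thus $g^{k-i}\to0$ for each fixed $i\ge1$. From
$v^{j+1}=\alpha_{j-1}v^j-g^j$ and $\alpha_j\to1$ we deduce
$y^k-y^{k-T}=Tv^k+o(1)$. The left side is bounded independently of $T$, and $T$
is arbitrary, so $v^k\to0$ along the subsequence. With \eqref{gap} this gives
$\bar E\le0$. We conclude from $0\le f(y^k)\le E_k+e_{k-1}$.
\endprf

\subsection{Counting new cuts near kinks}
It remains to prevent escape to infinity. The next lemma is purely geometric.
A kink is represented in it by a segment of slopes of almost tangent minorants.
\begin{lemma}\label{lem-count}
Let $\varepsilon,\eta,L,\tau>0$ and $I\subset\mathbb N$. For each $k\in I$,
suppose given a point $p^k$, a unit vector $u^k$ and affine functions
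$$
\ell_{k,t}(x)=\langle h^k+tu^k,x\rangle-c_{k,t},\qquad 0\le t\le\tau,
$$
such that for all $s,t\in[0,\tau]$:
\begin{itemize}
\item[\rm(i)] $\ell_{k,t}\le f$ and $\|h^k+tu^k\|\le L$;
\item[\rm(ii)] $\ell_{k,t}(p^k)\ge f(p^k)-\varepsilon$;
\item[\rm(iii)] $\ell_{k,t}(p^k)\ge\ell_{j,s}(p^k)+\eta$ for all $j\in I$ with
$j<k$.
\end{itemize}
Then $N(\rho)=\#\{k\in I:\|p^k\|\le\rho\}$ is finite, and
\begin{equation}\label{shell}
\#\{k\in I:\rho\le\|p^k\|_\infty\le2\rho\}=o\big(\rho^{(n-1)/2}\big)
\qquad(\rho\to\infty).
\end{equation}
In particular, $N(\rho)=o(\rho)$ if $n\le3$.
\end{lemma}
\prf \emph{Step 1: chains.} Call $(k_1,t_1),\dots,(k_q,t_q)$ a chain if
$$
\ell_{k_{i+1},t_{i+1}}(p^{k_1})\ge\ell_{k_i,t_i}(p^{k_1})+\eta/4,
\qquad 1\le i<q .
$$
By (i) and (ii), a chain has length $q\le Q:=1+4\varepsilon/\eta$. If
$k_1<\dots<k_q$ and the points $p^{k_i}$ lie in a set of diameter $\eta/(4L)$,
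then the pairs $(k_i,0)$ form a chain by (i) and (iii). Hence $N(\rho)$ is
finite.

\emph{Step 2: the constants $c_{k,t}$.} Let $\tilde f$ be the supremum of the
affine minorants of $f$ with slope of norm at most $L$. It is convex and
$L$-Lipschitz, and $\tilde f(0)=0$. The functions $\tilde f(sx)/s$ are
$L$-Lipschitz in $x$ and increase to a limit $\tilde f_\infty(x)$ as
$s\to\infty$. The convergence is therefore uniform on the unit sphere, that is,
$\tilde f_\infty(x)-\tilde f(x)=o(\|x\|)$. Since $\ell_{k,t}\le\tilde f\le f$,
we have $\langle h^k+tu^k,\cdot\rangle\le\tilde f_\infty$, and (ii) gives
$$
0\le c_{k,t}\le\tilde f_\infty(p^k)-\tilde f(p^k)+\varepsilon .
$$
So there is $\zeta=\zeta(\rho)\to0$, with $\zeta\ge\rho^{-1/2}$, such that
$0\le c_{k,t}\le\zeta^2\rho$ for all indices counted in \eqref{shell}.

\emph{Step 3: a covering.} Divide these indices into $2n$ groups, according to
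the position and sign of a coordinate of $p^k$ of largest modulus. It is enough
to treat the group in which
$$
p^k=r_k(1,\xi^k),\qquad \rho\le r_k\le2\rho,\qquad\|\xi^k\|_\infty\le1 .
$$
Let a bar denote deletion of the first coordinate, and define in $\rit^n$
$$
a^{k,t}=\Big(\bar h^k+t\bar u^k,\ \frac{c_{k,t}}{\zeta\rho}\Big),\qquad
b^k=\Big(\xi^k,\ -\frac{\zeta\rho}{r_k}\Big).
$$
Then $\ell_{j,s}(p^k)/r_k=h^j_1+su^j_1+\langle a^{j,s},b^k\rangle$. For
$D=\ell_{k,t}-\ell_{j,s}$ and any index $l$ of the group, it follows that
\begin{equation}\label{proj}
\frac{D(p^k)}{r_k}-\frac{D(p^l)}{r_l}
=\langle a^{k,t}-a^{j,s},\,b^k-b^l\rangle .
\end{equation}
For $l=j$, the left side is at least $-2\varepsilon/\rho$ by (i) and (ii). Thus
\begin{equation}\label{minty}
\|a^{k,t}-a^{j,s}\|^2+\|b^k-b^j\|^2
\le\|(a^{k,t}+b^k)-(a^{j,s}+b^j)\|^2+4\varepsilon/\rho .
\end{equation}
The sums $a^{k,t}+b^k$ lie in the box $[-L-1,L+1]^{n-1}\times[-\zeta,\zeta]$,
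which is covered by $O(\zeta\rho^{n/2})$ cubes of diameter $\rho^{-1/2}$. By
\eqref{minty}, the points $(a^{k,t},b^k)\in\rit^{2n}$ associated with one cube
form a set of diameter $O(\rho^{-1/2})$. Splitting each of these sets into a
bounded number of parts, we cover all the points $(a^{k,t},b^k)$ by
$O(\zeta\rho^{n/2})$ \emph{cells} of diameter at most
$\delta=\sqrt{\eta/(4\rho)}$.

\emph{Step 4: double counting.} Suppose that one cell contains the points
associated with $(k_1,t_1),\dots,(k_q,t_q)$, where $k_1<\dots<k_q$. Apply
\eqref{proj} to $D=\ell_{k_{i+1},t_{i+1}}-\ell_{k_i,t_i}$ and $l=k_1$. By (iii),
$$
\frac{D(p^{k_1})}{r_{k_1}}\ge\frac{\eta}{2\rho}-\delta^2=\frac{\eta}{4\rho}.
$$
These pairs thus form a chain, and a cell serves at most $Q$ indices.

On the other hand, comparing $\ell_{k,\tau}(p^k)$ with $\ell_{k,0}(p^k)$ gives
$\tau|\langle u^k,p^k\rangle|\le\varepsilon+\zeta^2\rho$. So
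$u^k_1+\langle\bar u^k,\xi^k\rangle=o(1)$ uniformly in the group, and
$$
1\le|u^k_1|+\|\bar u^k\|\le(1+\sqrt{n-1})\,\|\bar u^k\|+o(1).
$$
For large $\rho$, the group is therefore empty if $n=1$, and
$\|\bar u^k\|\ge1/(2\sqrt n)$ if $n\ge2$. In the latter case, the set
$\{(a^{k,t},b^k):0\le t\le\tau\}$ projects onto a segment of length at least
$\tau/(2\sqrt n)$, so it meets at least $\tau/(2\sqrt n\,\delta)$ cells. The
group has thus $O(\delta\zeta\rho^{n/2})=O(\zeta\rho^{(n-1)/2})$ elements. This
proves \eqref{shell}. The last assertion follows by summing over dyadic values
of $\rho$.
\endprf

\subsection{Convergence with bounded tolerances}
\begin{theorem}\label{th-conv}
Let $f:\rit^n\to\rit$ be convex with $\X^*$ nonempty and bounded. Consider
Algorithm~\ref{alg}, from a standard or a warm start, and assume that one of
the following holds:
\begin{itemize}
\item[\rm(a)] $n\le3$ and $\sup_k\varepsilon_k<\infty$;
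\item[\rm(b)] $\limsup_k\varepsilon_k<m_f^2/(4\mu)$.
\end{itemize}
Then $\{y^k\}$ is bounded and $f(y^k)\to f^*$.
\end{theorem}
\prf By Lemma~\ref{lem-bounded}, we only have to prove boundedness. In both
cases $e_k\le\varepsilon$ for all $k$ and some $\varepsilon>0$. Fix
$m\in(0,m_f)$, with $\limsup\varepsilon_k<m^2/4$ in case (b). By \eqref{gap},
there is $R$ such that
\begin{equation}\label{far}
\|y^k\|\ge R\quad\Longrightarrow\quad\|g^{k-1}\|\ge m .
\end{equation}
Let $W_k=E_k+\frac14\|g^{k-1}\|^2$. Lemma~\ref{lem-energy} reads
$$
W_{k+1}\le W_k+d_k-\tfrac14\big(\|g^k\|^2+\|g^{k-1}\|^2\big),\qquad
d_k\le\varepsilon .
$$
Put $\Gamma=2\sqrt\varepsilon$, $\eta=m^2/8$ and
$$
I=\{k:\ d_k>2\eta,\ \|g^k\|\le\Gamma,\ \|g^{k-1}\|\le\Gamma\}.
$$
Suppose that $W_{k+1}>W_k$ and $k\notin I$. Then
$\|g^k\|^2+\|g^{k-1}\|^2<4d_k\le\Gamma^2$, so that $d_k\le2\eta$ and both norms
are less than $m$. By \eqref{far}, $y^k$ and $y^{k+1}$ have norms less than
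$R$, whence $W_{k+1}\le\max_{\|x\|\le R}f(x)+2R^2+\varepsilon$. For $k\in I$ we
have $W_{k+1}\le W_k+\varepsilon$. By induction, there is a constant $C$ with
\begin{equation}\label{budget}
f(y^k)\le W_k+\varepsilon\le C+\varepsilon\,\#\{j\in I:j<k\}.
\end{equation}
In case (b), $I$ is finite because $d_k\le e_{k-1}$, and we are done.

In case (a), take $k\in I$ and let $\chi$ be the cut at $x^{k-1}$, so that
$\chi\le\fm_{k-1}$. The affine function $D=\bar\ell_k-\chi$ satisfies
$D(y^k)\ge d_k>2\eta$ and $D(x^{k-1})\le0$. Let $\kappa$ be the norm of its
slope. Since $\|y^k-x^{k-1}\|=\|g^{k-1}\|\le\Gamma$, we obtain
$$
2\eta<D(y^k)\le\kappa\Gamma .
$$
Set $\tau=\eta/\Gamma$, which is less than $\kappa$, and
$\ell_{k,t}=\bar\ell_k-tD/\kappa$ for $0\le t\le\tau$. This is a convex
combination of $\bar\ell_k$ and $\chi$, so $\ell_{k,t}\le\fm_k$. Its slope is
$g^k+tu^k$ for a unit vector $u^k$, and
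$$
\ell_{k,t}(y^k)\ge\bar\ell_k(y^k)-\tau\Gamma\ge\fm_{k-1}(y^k)+\eta .
$$
Moreover $\fm_{k-1}(y^k)\ge f(y^k)-\varepsilon$, and
$\fm_{k-1}\ge\fm_j\ge\ell_{j,s}$ for $j\in I$, $j<k$. So
Lemma~\ref{lem-count} applies with $p^k=y^k$ and $L=\Gamma+\tau$.

If $\{y^k\}$ were unbounded, there would be a subsequence along which
$\|y^k\|=\max_{j\le k}\|y^j\|\to\infty$. Along it, \eqref{budget} would give
$f(y^k)\le C+\varepsilon N(\|y^k\|)=o(\|y^k\|)$, which contradicts $m_f>0$.
\endprf

\begin{remark}
In case (a), the proof uses only a bound on the errors $e_k$. If $f$ is
$M$-Lipschitz, the cut at $x^k$ ensures
$e_k\le2M\|y^{k+1}-x^k\|\le2M^2/\mu$. For such functions and $n\le3$, Step~3
can be removed altogether without losing convergence.
\end{remark}

\begin{remark}
The theorem fails if the bundle is emptied before each execution of Step~1.
Take $f(x)=|x|$, $\mu=1$, $\varepsilon_k=2$ and an oracle which returns $\pm1$.
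Then $|y^{k+1}-x^k|=1$ for all $k$, which is incompatible with $y^k\to0$.
\end{remark}

\section{Error accumulation}\label{sec-err}
We now prescribe a divergent sequence and then build a function on which the
algorithm follows it. The sequence winds around an expanding torus with two
incommensurable frequencies, which keeps it away from old cuts. It also
oscillates across the torus with period three, and this oscillation produces
the errors.

\subsection{A trajectory in dimension four}
Identify $\rit^4$ with $\mathbb C^2$. Let $\bar G=(14,16)$. Define sequences of
period three by $s^k=(\sigma_k,-\sigma_k)$, $G^k=\bar G+3s^k$ and
$$
\begin{array}{c|ccc}
k\bmod3&0&1&2\\ \hline
\sigma_k&5&-4&-1\\
G^k&(29,1)&(2,28)&(11,19)\\
F_k&0&250&140
\end{array}
$$
For $p=1,2$, put
$$
\varphi(t)=2\sqrt t-\tfrac12\ln t,\qquad \nu_p=\sqrt{30\,\bar G_p},\qquad
r^k_p=\frac{k}{30}+s^k_p .
$$
Let $y^0=y^1=y^2=0$ and
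\begin{equation}\label{traj}
y^k=\big(r^k_1e^{\ii\nu_1\varphi(k)},\ r^k_2e^{\ii\nu_2\varphi(k)}\big),
\qquad k\ge3 .
\end{equation}
Set $x^0=0$, $x^k=y^k+\alpha_{k-1}(y^k-y^{k-1})$ and $g^k=x^k-y^{k+1}$. With
$V(k)=k-2\sqrt k$, our candidate cuts are
$$
\ell_k(x)=V(k)+F_k+\langle g^k,x-y^k\rangle .
$$

\begin{lemma}\label{lem-slope}
Write $g^k_p=(A^k_p+\ii T^k_p)e^{\ii\nu_p\varphi(k)}$ with $A^k_p,T^k_p$ real.
As $k\to\infty$,
\begin{align*}
A^k_p&=G^k_p-\bar G_pk^{-1/2}+O(1/k),\\
T^k_p&=-\nu_p\varphi'(k)\big(s^{k+1}_p-s^{k-1}_p+\tfrac3{20}+o(1)\big).
\end{align*}
Consequently $\limsup\|g^k\|<30$ and $\ell_k(0)=-\sqrt k+O(1)$.
\end{lemma}
\prf Drop the index $p$ and let $\omega=\nu\varphi'(k)$, so that
$k\omega^2/30=\bar G(1-k^{-1/2})+O(1/k)$. By Taylor's formula, the angles
$\theta_\pm=\nu(\varphi(k\pm1)-\varphi(k))$ equal
$\pm\omega-\omega/(4k)+O(k^{-2})$. Hence
$$
\cos\theta_\pm=1-\frac{\omega^2}{2}+O(k^{-2}),\qquad
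\sin\theta_\pm=\pm\sin\omega-\frac{\omega}{4k}+O(k^{-2}).
$$
With $\gamma=1-\alpha_{k-1}\sim3/k$, the definition of $g^k$ gives
$$
A^k+\ii T^k=2r^k-r^{k+1}e^{\ii\theta_+}-r^{k-1}e^{\ii\theta_-}
-\gamma\big(r^k-r^{k-1}e^{\ii\theta_-}\big).
$$
As $s^k$ has zero mean, $2r^k-r^{k+1}-r^{k-1}=3s^k$. The real part is thus
$3s^k+k\omega^2/30+O(1/k)$. The imaginary part is
\begin{multline*}
-(r^{k+1}-r^{k-1})\,\omega+(r^{k+1}+r^{k-1})\frac{\omega}{4k}
-\gamma r^{k-1}\omega+o(\omega)\\
=-\omega\Big(s^{k+1}-s^{k-1}+\frac1{15}-\frac1{60}+\frac1{10}+o(1)\Big).
\end{multline*}
The last assertions follow from $\|G^k\|^2\le842$ and
$\langle g^k,y^k\rangle=\sum_pA^k_pr^k_p=k-\sqrt k+O(1)$.
\endprf

The next lemma evaluates all the late cuts at all the late points.
\begin{lemma}\label{lem-limit}
Let $\Delta(j,k)=\ell_j(y^k)-V(k)$, and let $j$ and $k$ tend to infinity.
\begin{itemize}
\item[\rm(i)] If $d=k-j$ and the residue of $j$ modulo $3$ are fixed, then
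$\Delta(j,k)\to P_{j\bmod3}(d)$, where
\begin{align*}
P_0(d)&=28(\sigma_d-5)-10.5\,d-211\,d^2,\\
P_1(d)&=250-26(\sigma_{d+1}+4)-16.5\,d-238\,d^2,\\
P_2(d)&=140-8(\sigma_{d+2}+1)+13.5\,d-229\,d^2 .
\end{align*}
\item[\rm(ii)] If $|k-j|\to\infty$, then $\Delta(j,k)\to-\infty$.
\end{itemize}
\end{lemma}
\prf Put $\psi_p=\nu_p(\varphi(k)-\varphi(j))$. Then
$$
\langle g^j,y^k-y^j\rangle=\sum_pA^j_p(r^k_p-r^j_p)+S,\qquad
S=\sum_pr^k_p\big[T^j_p\sin\psi_p-A^j_p(1-\cos\psi_p)\big].
$$
Since $A^j_1+A^j_2=30(1-j^{-1/2})+O(1/j)$, we get
\begin{equation}\label{delta}
\Delta(j,k)=F_j+\langle A^j,s^k-s^j\rangle
-\frac{(\sqrt k-\sqrt j)^2}{\sqrt j}+O\Big(\frac{|k-j|}{j}\Big)+S .
\end{equation}
In case (i), $\psi_p=\nu_p\varphi'(j)(d+o(1))$ and
$r^k_p(\nu_p\varphi'(j))^2\to\bar G_p$. By Lemma~\ref{lem-slope}, the limit of
\eqref{delta} is
$$
F_j+\langle G^j,s^{j+d}-s^j\rangle
-\Big(\langle\bar G,s^{j+1}-s^{j-1}\rangle+\frac92\Big)d
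-\frac12\langle G^j,\bar G\rangle d^2 ,
$$
which is the stated expression.

For (ii), take $j,k$ so large that $A^j_p\ge1/2$ and $k/40\le r^k_p\le k/20$.
We have
$$
T^j_p\sin\psi_p\le\tfrac18\sin^2\psi_p+2(T^j_p)^2
\le\tfrac14(1-\cos\psi_p)+O(1/j).
$$
We insert this in \eqref{delta} and absorb the terms $O(k/j)$ by means of
$k\le2j+2(\sqrt k-\sqrt j)^2$. For large $j,k$ and a constant $C$, this yields
$$
\Delta(j,k)\le C-\frac{(\sqrt k-\sqrt j)^2}{2\sqrt j}
-\frac{k}{160}\sum_p(1-\cos\psi_p).
$$
Suppose that $\Delta(j,k)$ is bounded below along a subsequence. Then
$\sqrt k-\sqrt j=O(j^{1/4})$, so $k/j\to1$ and $\psi_p=O(k^{1/4})$. Also
$\psi_p=2\pi n_p+O(k^{-1/2})$ for some integers $n_p$. Now
$8\psi_1^2=7\psi_2^2$ by the choice of $\nu_1,\nu_2$, and therefore
$$
8n_1^2-7n_2^2=O(k^{-1/4}).
$$
This integer is eventually zero. As $\sqrt{8/7}$ is irrational, $n_1=n_2=0$.
Hence $\varphi(k)-\varphi(j)=O(k^{-1/2})$. Since $\varphi'\sim k^{-1/2}$ between
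$j$ and $k$, we find $k-j=O(1)$, a contradiction.
\endprf

\begin{lemma}\label{lem-ineq}
If $K$ is large enough, then for all $j,k\ge K$:
\begin{itemize}
\item[\rm(a)] $\ell_j(x^k)\le\ell_k(x^k)-1$ if $j\ne k$;
\item[\rm(b)] $\ell_j(y^{k+1})\le\ell_{k+1}(y^{k+1})-1$ if $j\ne k+1$;
\item[\rm(c)] $\ell_j(y^{k+1})\le\ell_k(y^{k+1})-1$ if $j<k$;
\item[\rm(d)] $\ell_{k+1}(y^{k+1})-\ell_k(y^{k+1})\le730$.
\end{itemize}
\end{lemma}
\prf Otherwise one of these inequalities fails along a sequence with
$j,k\to\infty$. We may assume that $k\bmod3$ is constant, and that $k-j$ is
constant or $|k-j|\to\infty$. Note that
$$
\ell_j(x^k)=\ell_j(y^{k+1})+\langle g^j,g^k\rangle .
$$
The last term is bounded, and tends to $\langle G^j,G^k\rangle$ when $k-j$ is
constant. The squared norms of $G^0,G^1,G^2$ are $842,788,482$, and
$$
\langle G^0,G^1\rangle=86,\qquad\langle G^1,G^2\rangle=554,\qquad
\langle G^2,G^0\rangle=338 .
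$$
For $|d|\ge2$, the bounds $-4\le\sigma_i\le5$ give $P_0(d)\le-823$,
$P_1(d)\le-669$ and $P_2(d)\le-725$. Lemma~\ref{lem-limit} with $d=k+1-j$ now
gives the following limits.
$$
\begin{array}{c|c|rrr|c}
&k\bmod3&j=k&\ j=k+1&\ j=k+2&\text{other }j\\ \hline
&0&-473.5&250&-78.5&\le-669\\
\ell_j(y^{k+1})-V(k+1)&1&-82.5&140&-368.5&\le-669\\
&2&-123.5&0&-205.5&\le-669\\ \hline
&0&368.5&336&259.5&\le173\\
\ell_j(x^k)-V(k+1)&1&705.5&694&-282.5&\le173\\
&2&358.5&338&348.5&\le173
\end{array}
$$
In the limit, (a)--(c) hold with $10$ in place of $1$, and (d) holds with
$723.5$ in place of $730$. This is a contradiction.
\endprf

\subsection{Divergence from a warm start}
\begin{theorem}\label{th-four}
Let $\mu,\varepsilon>0$. There are a Lipschitz convex function $f$ on $\rit^4$,
satisfying $c\|x\|\le f(x)\le30c\|x\|$ for some $c>0$, an index $K$, and a
nonempty open set of warm starts at $K$ from which Algorithm~\ref{alg} with
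$\varepsilon_k\equiv\varepsilon$ gives
$$
f(y^k)-f^*\sim\frac{k\varepsilon}{750}\qquad(k\to\infty).
$$
No null step occurs, and $f$ is differentiable wherever the oracle is called.
\end{theorem}
\prf By \eqref{scale} we may take $\mu=1$ and $\varepsilon=750$. Choose $K\ge4$
as in Lemma~\ref{lem-ineq}, and so large that for all $k\ge K$
\begin{equation}\label{Klarge}
\|g^k\|\le30,\qquad\ell_k(0)\le0,\qquad\frac2k\le1-\alpha_{k-1}\le\frac4k,
\end{equation}
and $\|x\|\le\ell_k(x)-1$ for $x\in\{x^k,y^{k+1}\}$. The last condition can be
met because $\|x\|\sim\sqrt2\,k/30$ and $\ell_k(x)\sim k$ at these points.
Define
$$
f(x)=\max\Big\{\|x\|,\ \sup_{j\ge K}\ell_j(x)\Big\}.
$$
This function is convex and $30$-Lipschitz, and $\|x\|\le f(x)\le30\|x\|$. Say
that a property holds \emph{near} a point if it holds within distance $1/100$
of it. By Lemma~\ref{lem-ineq}(a),(b), for $k\ge K$ we have $f=\ell_k$ near
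$x^k$ and $f=\ell_{k+1}$ near $y^{k+1}$.

Start from the points $y^{K-1},y^K$ of \eqref{traj}, and suppose that the
algorithm has followed the trajectory up to $x^k$ without null steps. After
Step~1, the bundle is $\{\ell_K,\dots,\ell_k\}$. By Lemma~\ref{lem-ineq}(c), the
model equals $\ell_k$ near $y^{k+1}=x^k-g^k$, so this point solves the
subproblem of Step~2. By Lemma~\ref{lem-ineq}(d) it is accepted. The algorithm
thus follows \eqref{traj} forever, and $f(y^k)=V(k)+F_k\sim k$.

Now move the two starting points by $w^{K-1}$ and $w^K$, and define
$w^{k+1}=w^k+\alpha_{k-1}(w^k-w^{k-1})$. By \eqref{Klarge}, the products
$\alpha_{K-1}\cdots\alpha_{k-1}$ are $O(k^{-2})$, hence summable. If $w^{K-1}$
and $w^K$ are small enough, we therefore have $\|w^k\|<1/100$ for all $k$. The
same induction shows that the algorithm meets the same cuts and generates the
points $y^k+w^k$, with errors at most $731$.
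\endprf

\subsection{Divergence from the standard start}
With one more variable, the trajectory can be entered from rest. This variable
increases at each step and serves as a clock which selects the first cuts.
\begin{theorem}\label{th-five}
Let $n\ge5$ and $\mu,\varepsilon>0$. There are a Lipschitz convex function $f$
on $\rit^n$, with $\X^*$ nonempty and bounded, and a nonempty open set of
standard starts for which the conclusions of Theorem~\ref{th-four} about the
run of the algorithm hold.
\end{theorem}
\prf Take $\mu=1$, $\varepsilon=750$ and $K$ as in the previous proof. Assume
first that $n=5$.

\emph{The clock.} For a parameter $\Lambda\ge1$, let
$$
b_k=\frac4K+\Lambda(K-k)\quad(1\le k<K),\qquad b_k=\frac4k\quad(k\ge K),
\qquad b_0=b_1 .
$$
Define $t_0=\hat t_0=0$, $t_{k+1}=\hat t_k+b_k$ and
$\hat t_{k+1}=t_{k+1}+\alpha_k(t_{k+1}-t_k)$. The increments $u_k=t_{k+1}-t_k$
satisfy $u_k=\alpha_{k-1}u_{k-1}+b_k$. We have $u_k\ge b_k\ge1$ for $k<K$. For
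$k\ge K$, \eqref{Klarge} gives by induction
$$
u_k\ge1,\qquad u_k-2\le(1-2/k)(u_{k-1}-2).
$$
In particular $\limsup u_k\le2$. With
$\underline\alpha=\inf_{k\ge1}\alpha_k>0$, the intervals $[t_k,\hat t_k]$,
$k\ge2$, are disjoint and have length at least $\underline\alpha$.

Put $\tau_1=-\infty$, $\tau_k=(t_k+\hat t_k)/2$ for $2\le k\le K$, and
$\tau_k=t_k$ for $k>K$. Let $q$ be a continuous function on $\rit$ with slope
$-b_k$ between $\tau_k$ and $\tau_{k+1}$, and let $q_k$ be the affine function
equal to $q$ there. The function $q$ is convex. Define
$$
L_k(x,t)=\ell_k(x)+q_k(t)\quad(k\ge1),\qquad L_0=L_1,
$$
and $X^k=(x^k,\hat t_k)$, $Y^k=(y^k,t_k)$. The slope of $L_k$ is $X^k-Y^{k+1}$.
This includes $k=0$, since $g^0=g^1=0$ and $b_0=b_1$.

\emph{Choice of $\Lambda$.} Let $S_1=\{X^0,Y^1,X^1,Y^2\}$ and
$S_k=\{X^k,Y^{k+1}\}$ for $k\ge2$. We claim that, for large $\Lambda$,
\begin{equation}\label{clock}
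L_j\le L_k-1\ \text{ on }S_k\qquad
\text{if } j,k\ge1,\ j\ne k,\ \min\{j,k\}<K .
\end{equation}
Let $(x,t)\in S_k$; then $q(t)=q_k(t)$. If $j<k$, we have $j<K$ and
$t\ge\hat t_k$, so
$$
q_k(t)-q_j(t)\ge q_{j+1}(t)-q_j(t)=\Lambda(t-\tau_{j+1})
\ge\frac{\Lambda\underline\alpha\,(k-j)}{2}
\ge\frac{\Lambda\underline\alpha\,k}{2K}.
$$
If $j>k$, we have $k<K$ and $t\le t_{k+1}$, so
$$
q_k(t)-q_j(t)\ge q_k(t)-q_{k+1}(t)=\Lambda(\tau_{k+1}-t)
\ge\frac{\Lambda\underline\alpha}{2}\ge\frac{\Lambda\underline\alpha\,k}{2K}.
$$
On the other hand $\|x\|=O(k)$, and Lemma~\ref{lem-slope} gives
$\ell_j(x)-\ell_k(x)\le Ck$ with $C$ independent of $j$, $k$ and $\Lambda$. This
proves \eqref{clock}, and we fix such a $\Lambda$.

\emph{The function.} For $k>K$ we have $q(t_{k+1})-q(t_k)=-b_ku_k=O(1/k)$.
Hence $L_k(Z)\sim k$ for $Z\in S_k$, whereas $\|Z\|\le3k$ for large $k$. So
there is $C'$ such that $\frac14\|Z\|-C'\le L_k(Z)-1$ for all $k\ge1$ and
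$Z\in S_k$. The function
$$
f(Z)=\max\Big\{\tfrac14\|Z\|-C',\ \sup_{j\ge1}L_j(Z)\Big\}
$$
is finite on $S_1$ by \eqref{clock}, and the slopes of the $L_j$ are bounded.
It is therefore finite, convex and Lipschitz, and it is coercive.

\emph{The run.} Start from $X^0=Y^0$. For $k<K$, \eqref{clock} shows that
$f=L_k$ in neighbourhoods of $X^k$ and $Y^{k+1}$. The cut at $X^k$ is thus
$L_k$. The model lies between $L_k$ and $f$, so Step~2 returns $Y^{k+1}$ with
zero error.

For $k\ge K$, we have $q_j\le q_k$ at $\hat t_k$ and $t_{k+1}$ for all $j$, and
$q_{k+1}(t_{k+1})=q_k(t_{k+1})$. So the four inequalities of
Lemma~\ref{lem-ineq} remain true for $j\ge K$ with $L_j,X^k,Y^{k+1}$ in place of
$\ell_j,x^k,y^{k+1}$. By \eqref{clock} they extend to $j<K$. The induction in
the proof of Theorem~\ref{th-four} now shows that the algorithm generates
$\{Y^k\}$, and $f(Y^k)\sim k$.

The inequalities used have a uniform margin and the slopes are bounded. A small
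change of the starting point therefore only translates the whole run. For
$n>5$, use the same formula for $f$, with functions $L_j$ that do not depend on
the additional variables.
\endprf

\begin{remark}
In both examples $y^{k+1}=x^k-\mu^{-1}\nabla f(x^k)$. The runs are unchanged if
cuts are deleted or aggregated, provided the cut at $x^k$ is present at step
$k$. They also show that Nesterov's method with a constant stepsize can go to
infinity on a coercive Lipschitz convex function.
\end{remark}

\begin{remark}
The function built for Theorem~\ref{th-four} has $m_f\ge1$ when $\mu=1$ and
$\varepsilon=750$. For $n\ge4$, the threshold $m_f^2/(4\mu)$ of
Theorem~\ref{th-conv}(b) can thus be improved at most by an absolute factor.
\end{remark}

\section{Conclusion}\label{sec-con}
When the fast proximal bundle algorithm keeps its cuts, a constant tolerance
can prevent convergence only by driving the iterates to infinity. This is
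impossible with at most three variables. From four variables on it does occur,
at the linear rate allowed by \eqref{known}. Three points remain open. We do not
know whether divergence in dimension four is possible from the standard start.
Our convergence theorem gives no rate, and uses the boundedness of $\X^*$.
Finally, we have not treated the variant FPBA2 of \cite{Ouo20a}, whose second
momentum term is not covered by Lemma~\ref{lem-energy}.

\end{document}
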